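# An Averaging Proof of Convergence for the Iterative Regularization of Monotone Variational Inequalities with Hypomonotone Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Alber, Butnariu and Ryazantseva on the strong convergence, in smooth uniformly convex spaces, of iterative regularization for solvable monotone variational inequalities with strongly hypomonotone approximate data. Their hypotheses, starting rule and constants are kept. Using a running average of the iterates, we show, under weaker conditions on the parameters, that every bounded sequence of iterates converges to the minimal norm solution. Their starting rule is then needed only for boundedness. We also reprove their stability theorem for Tikhonov-Browder regularization. Its existence part requires local boundedness of the approximating operators, which is automatic in the convergence theorem.

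**Mathematics Subject Classification (2020):** Primary 47J06, 47J25; Secondary 47H05, 47J20.

**Key words:** Variational inequality, Strongly hypomonotone operator, Iterative regularization, Generalized projection, Weighted average, Minimal norm solution.

## 1 Introduction

Let $X$ be a real reflexive Banach space which is smooth and strictly convex. Its normalized duality mapping $J$ is then bijective, strictly monotone and norm-to-weak continuous. Fix $f\in X^*$, a monotone operator $A:X\to2^{X^*}$ and a nonempty closed convex set $\Omega\subseteq\operatorname{Int}(\operatorname{Dom}A)$. On $\operatorname{Int}(\operatorname{Dom}A)$ we require $A$ to be convex valued and demiclosed. The latter means that its graph is sequentially closed for norm convergence in $X$ and weak convergence in $X^*$. The problem is to solve
$$\langle Ax-f,y-x\rangle\ge0,\quad\forall y\in\Omega. \tag{1}$$
A point $x\in\Omega$ is a *solution* if a single element of $Ax$, which we call a *certificate* of $x$, satisfies this inequality for all $y$. The solution set is denoted by $\mathcal S$.

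Only approximations $A_k$, $f^k$, $\Omega_k$ of the data are available, the sets $\Omega_k$ being nonempty, closed and convex. They are subject to the following conditions from [3].

(**A1**) $\Omega_k\subseteq\operatorname{Int}(\operatorname{Dom}A_k)$, and $A_k$ is demiclosed and convex valued on $\Omega_k$.

(**A2**) $A_k$ is *strongly $h_k$-hypomonotone* on $\Omega_k$, where $h_k\ge0$:
$$\langle A_kx-A_ky,x-y\rangle\ge-h_k(\|x\|-\|y\|)^2,\quad\forall x,y\in\Omega_k. \tag{2}$$

(**A3**) There are positive numbers $\alpha_k,\delta_k,\omega_k,\tau_k$ with
$$h_k<\alpha_k,\qquad\alpha_k\to0,\qquad\delta_k+\omega_k+\tau_k+h_k=o(\alpha_k),$$
and functions $a,b:X\to\mathbb R_+$, $c:X^*\to\mathbb R_+$, bounded on bounded sets and with $b(x)=O(\|x\|^2)$ as $\|x\|\to\infty$, such that:

- (**A3-1**) $\|f-f^k\|_*\le\delta_k$;
- (**A3-2**) each $y\in\Omega$ admits $y^k\in\Omega_k$ with $\|y-y^k\|\le a(y)\omega_k$ and $\operatorname{dist}_*(\eta,A_ky^k)\le c(\eta)\tau_k$ for all $\eta\in Ay$;
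- (**A3-3**) each $x\in\Omega_k$ lies within distance $b(x)\omega_k$ of a point of $\Omega$.

The distance in (**A3-2**) is attained, since $A_ky^k$ is closed and convex.

Alber, Butnariu and Ryazantseva [3] study two methods in this setting. The first, due in its original form to Tikhonov [18] and Browder [8], takes a solution $x^k$ of
$$\langle(A_k+\alpha_kJ)x-f^k,y-x\rangle\ge0,\quad\forall y\in\Omega_k. \tag{3}$$
The second, which descends from Bruck [9], Bakushinskii [7], and Alber, Kartsatos and Litsyn [4], performs just one explicit projection step for each $k$. The main result of [3], its Theorem 4.1, says that these iterates converge strongly to the minimal norm solution of (1). Its proof shows that the iterates catch up with the moving points $x^k$. It rests on a stability theorem for (3), a general proximity theorem, a long recursive estimate and results on total convexity. Following the regularized solutions is also the method of [4], [6] and, recently and in Hilbert space, [14].

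We obtain convergence by comparing the iterates with a *fixed* point $y\in\Omega$. This gives one inequality, which we use twice. Multiplied by $\alpha_k$, it shows that the weak accumulation points of a running average of the iterates solve (1). Written for the minimal norm solution, it then yields strong convergence of the iterates themselves. The result, Theorem 3.1, applies to every bounded sequence of iterates, under the assumptions (**A1**)-(**A4**) of [3] and a weakening of its assumption (**A5**). The proof involves neither regularized solutions nor proximity estimates.

To recover the theorem of [3] with its exact constants, it remains to check that its starting rule produces bounded iterates. We do this in Section 4. The rule is formulated in terms of the points $x^k$, and for this check we do follow the comparison made in [3]. Two special cases of the proximity estimate suffice, and we prove them directly. No result of [3] is assumed.

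Several ideas are borrowed. Section 2 condenses Browder's argument [8] in the form it takes in [3]. Locating the weak accumulation points of weighted averages by monotonicity goes back to Bruck [10] and Passty [13]. Direct comparison with the minimal norm solution was used for Tikhonov flows in Hilbert space by Cominetti, Peypouquet and Sorin [11]. Our condition on $\alpha_{k+1}-\alpha_k$ is analogous to the one of Xu [19] for Halpern's iteration.

## 2 Stability of the Operator Regularization

The following is the stability theorem [3, Theorem 2.1], with local boundedness added in part (i). Remark 2.1 shows that part (i) fails without it.

**Theorem 2.1.** (i) *If* (**A1**) *and* (**A2**) *hold, $h_k<\alpha_k$, and the restriction of $A_k$ to $\Omega_k$ is locally bounded, then* (3) *has exactly one solution.*

(ii) *Assume* (**A1**)-(**A3**) *and let $x^k$ solve* (3) *for each $k$. Then $\mathcal S\ne\varnothing$ if and only if $\{x^k\}$ is bounded. In that case $\{x^k\}$ converges weakly to the minimal norm solution of* (1). *The convergence is strong if $X$ has the Kadeč-Klee property.*

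We prepare the proof with three lemmas, which also serve in Section 3. Two classical facts are used. A monotone operator is locally bounded at interior points of its domain [15]. If $\bar T$ is maximal monotone on our space $X$ and $\beta>0$, then $\bar T+\beta J$ is surjective [16]. The first lemma is standard; its part (i) is Minty's lemma.

**Lemma 2.1.** *Let $\Lambda\subseteq X$ be nonempty, closed and convex. Let $T:\Lambda\to2^{X^*}$ be monotone, demiclosed and locally bounded, with nonempty convex values.*

(i) *A point $x\in\Lambda$ solves the variational inequality for $T$ on $\Lambda$ if and only if $\langle\eta,y-x\rangle\ge0$ for all $y\in\Lambda$, $\eta\in Ty$.*

(ii) *For $\beta>0$, the variational inequality for $T+\beta J$ on $\Lambda$ has exactly one solution.*

**Proof.** (i) Necessity follows from monotonicity. Conversely, fix $y\in\Lambda$ and take $\eta_s\in T(x+s(y-x))$, $0<s<1$. Then $\langle\eta_s,y-x\rangle\ge0$. Along some sequence $s\to0$ the $\eta_s$ converge weakly to a $\xi\in Tx$, and $\langle\xi,y-x\rangle\ge0$. As $Tx$ is convex and weakly compact, the minimax theorem [17] gives
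$$\max_{\xi\in Tx}\inf_{y\in\Lambda}\langle\xi,y-x\rangle=\inf_{y\in\Lambda}\max_{\xi\in Tx}\langle\xi,y-x\rangle\ge0.$$

(ii) Let $\bar T$ be a maximal monotone extension of $T+N_\Lambda$, where $N_\Lambda$ is the normal cone operator. Choose $x$ with $-\beta Jx\in\bar Tx$. Then
$$\langle\eta+\nu+\beta Jx,y-x\rangle\ge0,\quad\forall y\in\Lambda,\ \eta\in Ty,\ \nu\in N_\Lambda y.$$
Take for $y$ the point of $\Lambda$ nearest to $x$, and let $\nu=sJ(x-y)$ with $s\to\infty$. This forces $x=y\in\Lambda$. Now take $\nu=0$ and any $y\in\Lambda$. Monotonicity of $J$ gives $\langle\eta+\beta Jy,y-x\rangle\ge0$, so $x$ is a solution by (i) applied to $T+\beta J$. Uniqueness follows from the strict monotonicity of $J$. □

We call $(y,\eta)$ a *test pair* if $y\in\Omega$ and $\eta\in Ay$. By Lemma 2.1(i),
$$\mathcal S=\{x\in\Omega:\ \langle\eta-f,x-y\rangle\le0\text{ for every test pair }(y,\eta)\}. \tag{4}$$
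Thus $\mathcal S$ is closed and convex. When it is nonempty, $x^*$ denotes its unique element of minimal norm and $\xi^*$ a certificate of $x^*$.

**Lemma 2.2.** *Let $\{v_k\}$ be bounded, with $\operatorname{dist}(v_k,\Omega)\to0$ and $\limsup\langle\eta-f,v_k-y\rangle\le0$ for every test pair. Then its weak accumulation points belong to $\mathcal S$. In particular, $\mathcal S\neq\varnothing$ and $\liminf\|v_k\|\ge\|x^*\|$.*

**Proof.** The accumulation points lie in the weakly closed set $\Omega$, hence in $\mathcal S$ by (4). The rest follows from reflexivity and the weak lower semicontinuity of the norm. □

The next lemma absorbs the errors in the data.

**Lemma 2.3.** *Assume* (**A1**)-(**A3**). *Fix a test pair $(y,\eta)$ and points $y^k$ as in* (**A3-2**). *For $x\in\Omega_k$ and $\xi\in A_kx$,*
$$\langle\xi-f^k,x-y^k\rangle\ge\langle\eta-f,x-y\rangle-o(\alpha_k)(1+\|x\|^2), \tag{5}$$
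*where $o(\alpha_k)$ does not depend on $x$ or $\xi$. For the pair $(x^*,\xi^*)$ the term $\langle\eta-f,x-y\rangle$ may be omitted.*

**Proof.** Choose $\eta^k\in A_ky^k$ with $\|\eta^k-\eta\|_*\le c(\eta)\tau_k$. On the left of (5), replace $\xi$ by $\eta^k$, then $\eta^k-f^k$ by $\eta-f$, then $y^k$ by $y$. The total loss is at most
$$h_k(\|x\|-\|y^k\|)^2+(c(\eta)\tau_k+\delta_k)\|x-y^k\|+\|\eta-f\|_*\,a(y)\omega_k,$$
which proves (5). For the last assertion, (**A3-3**) gives $\langle\xi^*-f,x-x^*\rangle\ge-\|\xi^*-f\|_*\,b(x)\omega_k$, and $b(x)\le\mathrm{const}\,(1+\|x\|^2)$. □

**Proof of Theorem 2.1.** (i) Since $\langle Jx-Jy,x-y\rangle\ge(\|x\|-\|y\|)^2$, the operator $T=A_k+h_kJ-f^k$ is monotone on $\Omega_k$. Apply Lemma 2.1(ii) with $\beta=\alpha_k-h_k$.

(ii) Test (3) with $y^k$, and use (5) and $2\langle Jx^k,x^k-y^k\rangle\ge\|x^k\|^2-\|y^k\|^2$. This gives
$$2\langle\eta-f,x^k-y\rangle+\alpha_k(\|x^k\|^2-\|y\|^2)\le o(\alpha_k)(1+\|x^k\|^2). \tag{6}$$
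If $\mathcal S\ne\varnothing$, take the pair $(x^*,\xi^*)$, omit the first term and divide by $\alpha_k$. We get $\limsup\|x^k\|\le\|x^*\|$.

Conversely, if $\{x^k\}$ is bounded, then Lemma 2.2 applies to it, by (6) and (**A3-3**). So $\mathcal S\neq\varnothing$, $\|x^k\|\to\|x^*\|$, and each weak accumulation point is a solution of norm at most $\|x^*\|$, hence equals $x^*$. Both convergence assertions follow. □

**Remark 2.1.** Local boundedness holds if (2) is valid on an open set containing $\Omega_k$, and also under (**A4**) below. It cannot simply be dropped. In $\mathbb R^2$ take $\Omega_k=[-1,1]\times\{0\}$, $f^k=0$ and
$$A_k(s,t)=(\operatorname{sign}s,1/|s|)\ \text{ for }s\ne0,\qquad A_k(0,t)=(1,0).$$
Then (**A1**) and (**A2**) hold with $h_k=0$. But at $x=(s,0)$ inequality (3) fails for $y=(-1,0)$ if $s\ge0$, and for $y=(1,0)$ if $s<0$.

## 3 An Averaging Theorem

From here on $X$ is smooth and uniformly convex. We assume (**A1**)-(**A3**) and the following condition from [3].

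(**A4**) For some continuous nondecreasing $\Phi:[0,\infty)\to\mathbb R$, we have $\|\xi\|_*\le\Phi(\|x\|)$ for all $k$, $x\in\Omega_k$ and $\xi\in A_kx$.

Following Alber [2], for $w\in X^*$, $v\in X$ and a nonempty closed convex set $\Lambda$ put
$$W(w,v)=\|w\|_*^2-2\langle w,v\rangle+\|v\|^2,\qquad\Gamma_\Lambda w=\arg\min_{v\in\Lambda}W(w,v).$$
We have $W(w,v)\ge(\|w\|_*-\|v\|)^2$. The minimizer exists and is unique, since $W(w,\cdot)$ is continuous, coercive and strictly convex.

Let $\rho$ be the modulus of smoothness of $X^*$ and $L$ the Figiel constant. If $C>0$ and $\|w\|_*,\|z\|\le C$, then
$$W(w,z)\le2\langle w-Jz,J^{-1}w-z\rangle\le4LC^2\rho\big(4\|w-Jz\|_*/C\big). \tag{7}$$
The first inequality holds because the middle term equals $W(w,z)+W(Jz,J^{-1}w)$. The second is the standard estimate for the duality mapping of $X^*$; see [2, Theorem 7.5].

Given step sizes $\varepsilon_k>0$, a starting index $n$ and a point $z_n\in\Omega_n$, the iteration is defined for $k\ge n$ by
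$$\chi_k\in A_kz_k,\qquad w_k=Jz_k-\varepsilon_k(\chi_k+\alpha_kJz_k-f^k),\qquad z_{k+1}=\Gamma_{\Omega_{k+1}}w_k. \tag{8}$$
We write $t_k=\alpha_k\varepsilon_k$ and require the following.

(**A5′**) The sequence $\{\varepsilon_k\}$ is bounded, $t_k<1$, $\sum t_k=\infty$, and
$$\rho(\varepsilon_k)+\omega_k+\omega_{k+1}+|\alpha_{k+1}-\alpha_k|=o(t_k).$$

**Theorem 3.1 (The Averaging Theorem).** *Let $X$ be smooth and uniformly convex, and assume* (**A1**)-(**A4**) *and* (**A5′**).

(i) *If a sequence generated by* (8) *is bounded, then $\mathcal S\ne\varnothing$ and the sequence converges strongly to $x^*$.*

(ii) *If $\mathcal S\neq\varnothing$, then for each $R>0$ there is $N$ such that every sequence generated by* (8) *with $n\ge N$ and $\|z_n\|\le R$ is bounded.*

The proof uses a familiar property of real sequences (cf. [1], [19]):
$$s_{k+1}\le(1-t_k)s_k+o(t_k)\quad\Longrightarrow\quad\limsup s_k\le0. \tag{9}$$
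Indeed, for each $e>0$ we eventually have $s_{k+1}-e\le(1-t_k)(s_k-e)$, and $\prod(1-t_k)=0$.

We begin by examining a single step.

**Lemma 3.1.** *For $v\in X$ and $v'\in\Omega_{k+1}$,*
$$\begin{aligned}W(Jz_{k+1},v')\le{}&(1-t_k)W(Jz_k,v)+t_k(\|v\|^2-\|z_k\|^2)-2\varepsilon_k\langle\chi_k-f^k,z_k-v\rangle\\&+W(w_k,z_k)+(\|v\|+\|v'\|+2\|w_k\|_*)\|v-v'\|.\end{aligned} \tag{10}$$

**Proof.** Expanding both sides verifies the identity
$$W(w,v)=W(Jz,v)+2\langle w-Jz,z-v\rangle+W(w,z). \tag{11}$$
The optimality condition for $z_{k+1}$ is $\langle w_k-Jz_{k+1},z_{k+1}-v'\rangle\ge0$. Hence (11) gives $W(Jz_{k+1},v')\le W(w_k,v')$. By the definition of $W$, the difference $W(w_k,v')-W(w_k,v)$ is at most the last term of (10). Finally, expand $W(w_k,v)$ by (11) with $z=z_k$, and use (8) together with
$$2\langle Jz_k,z_k-v\rangle=W(Jz_k,v)+\|z_k\|^2-\|v\|^2.\qquad\square$$

**Lemma 3.2.** *Fix $R>0$, a test pair $(y,\eta)$ and points $y^k$ as in* (**A3-2**). *Put $V_k=W(Jz_k,y^k)$. Whenever $\|z_k\|\le R$,*
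$$V_{k+1}\le(1-t_k)V_k+t_k(\|y\|^2-\|z_k\|^2)-2\varepsilon_k\langle\eta-f,z_k-y\rangle+o(t_k), \tag{12}$$
*where $o(t_k)$ does not depend on the sequence $\{z_k\}$ or its starting index. For the pair $(x^*,\xi^*)$ the term containing $\eta-f$ may be omitted.*

**Proof.** Take $v=y^k$, $v'=y^{k+1}$ in (10) and apply Lemma 2.3, noting that $\varepsilon_k\,o(\alpha_k)=o(t_k)$ and $y^k\to y$. By (**A4**) there is $C=C(R)$ with $\|z_k\|,\|w_k\|_*\le C$ and $4\|w_k-Jz_k\|_*\le C\varepsilon_k$. So (7) gives $W(w_k,z_k)\le4LC^2\rho(\varepsilon_k)=o(t_k)$. Also $\|y^k-y^{k+1}\|\le a(y)(\omega_k+\omega_{k+1})=o(t_k)$. □

**Proof of Theorem 3.1.** (i) Introduce the bounded sequence of averages
$$m_n=z_n,\qquad m_{k+1}=(1-t_k)m_k+t_kz_k.$$
By convexity and (**A3-3**),
$$\operatorname{dist}(m_{k+1},\Omega)\le(1-t_k)\operatorname{dist}(m_k,\Omega)+t_kb(z_k)\omega_k.$$
Hence $\operatorname{dist}(m_k,\Omega)\to0$, by (9).

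Fix any test pair and multiply (12) by $\alpha_k$. Since $\{V_k\}$ is bounded, $\alpha_k\to0$ and $\alpha_{k+1}-\alpha_k=o(t_k)$, we get
$$\alpha_{k+1}V_{k+1}+2t_k\langle\eta-f,z_k-y\rangle\le(1-t_k)\alpha_kV_k+o(t_k).$$
This is exactly the hypothesis of (9) for
$$s_k=\alpha_kV_k+2\langle\eta-f,m_k-y\rangle.$$
Therefore $\limsup\langle\eta-f,m_k-y\rangle\le0$. By Lemma 2.2, $\mathcal S\ne\varnothing$ and $\liminf\|m_k\|\ge\|x^*\|$.

Now take the pair $(x^*,\xi^*)$ in (12), omit the term containing $\eta-f$, and add the convexity inequality
$$\|m_{k+1}\|^2\le(1-t_k)\|m_k\|^2+t_k\|z_k\|^2.$$
The terms $t_k\|z_k\|^2$ cancel, leaving the hypothesis of (9) for $s_k=V_k+\|m_k\|^2-\|x^*\|^2$. Thus
$$\limsup\,(V_k+\|m_k\|^2)\le\|x^*\|^2\le\liminf\|m_k\|^2,$$
and so $V_k\to0$.

As $y^k\to x^*$, this implies $\|z_k\|\to\|x^*\|$ and $\langle Jz_k,x^*\rangle\to\|x^*\|^2$. If $x^*=0$, we are done. Otherwise
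$$\|z_k+x^*\|\ge\langle Jz_k,z_k+x^*\rangle/\|z_k\|\to2\|x^*\|,$$
and uniform convexity gives $z_k\to x^*$.

(ii) Use the pair $(x^*,\xi^*)$, and put $Y=\sup_k\|y^k\|\geq\|x^*\|$ and $E=(R+Y)^2+1$. Then $V_n\le E$. If $V_k\le E$, then $\|z_k\|\le Y+\sqrt E$, and Lemma 3.2 with this radius gives
$$V_{k+1}\le(1-t_k)E+t_k(Y^2+o(1))\le E$$
for all $k$ beyond an index $N=N(R)$. Induction completes the proof. □

## 4 Convergence of the Algorithm with an Explicit Starting Rule

We now state and prove the main theorem of [3]. In addition to (**A1**)-(**A4**), assume $\mathcal S\ne\varnothing$. As is implicit in [3], $\dim X\ge2$, so that the modulus of convexity satisfies $\delta_X(t)\le t^2/4$ on $[0,2]$; see [12, Section 1.e]. The statement requires the constants of [3], which we list first.

Let $x^k$ solve (3), with certificate $\xi^k\in A_kx^k$. Let $u^k$ solve (3) for the exact data $A,f,\Omega$, with certificate $\zeta^k\in Au^k$. By Theorem 2.1 both sequences exist and converge strongly to $x^*$. By (**A4**) and the local boundedness of $A$ at $x^*$, we can fix positive numbers $M,M_1,M_2$ such that, for all $k$,
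$$\|x^k\|,\|u^k\|\le M,\qquad\|\xi^k\|_*,\|\zeta^k\|_*\le M_1,\qquad\|f^k\|_*\le M_2.$$
Let $\bar a,\bar b$ be the suprema of $a,b$ on $\{\|x\|\le M\}$, and $\bar c$ the supremum of $c$ on $\{\|\zeta\|_*\le M_1\}$. Let $\bar\alpha,\bar\delta,\bar\tau,\bar\omega$ be upper bounds of the corresponding sequences. Put
$$\begin{aligned}
&K_0=2\max\{1,M\},\qquad K_1=2LMK_0,\qquad K_2=2LK_0\max\{\bar c,1\},\\
&K_3=\max\{1,4L(K_4+K_5)\},\qquad K_5=(M+\bar\omega\bar a)^2+M^2,\\
&K_4=(M_1+M_2+\bar\delta+\bar\alpha M)\bar b+(3M_1+M_2+\bar\tau\bar c+\bar\alpha M)\bar a.
\end{aligned}$$

Let $g$ be a nondecreasing function which vanishes on $(-\infty,0]$ and satisfies $0<g(t)\le\delta_X(t)/t$ for $t>0$. Its epi-quasi-inverse is $g^\sharp(s)=\sup\{t:g(t)<s\}$ for $s>0$. At $s=0$, where this supremum is over the empty set, we read $g^\sharp(0)=0$. Define
$$G_k=K_0\,g^\sharp\!\left(K_2\frac{\tau_k+\delta_k}{\alpha_k}+K_3\sqrt{\frac{\omega_k+h_k}{\alpha_k}}\right),\qquad\bar G_k=K_0\,g^\sharp\!\left(K_1\frac{|\alpha_k-\alpha_{k+1}|}{\alpha_k}\right),$$
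and $D_k=G_k+G_{k+1}+\bar G_k$. The last hypothesis of [3] is the following.

(**A5**) The sequence $\{\varepsilon_k\}$ has an upper bound $\bar\varepsilon$, $t_k<1$, $\sum t_k=\infty$, and $\rho(\varepsilon_k)+D_k=o(t_k)$.

**THE ALGORITHM**

**Step 0 (Initialization).** Choose $R_0>0$ and set
$$\begin{aligned}
&K=M+\sqrt{R_0},\qquad\mu=\max\{\Phi(K)+\bar\alpha K+M_2,1\},\\
&\varkappa=\bar\varepsilon(\Phi(K)+M_2)+(\bar\alpha+1)K,\qquad r=\sqrt{\mu^2+\varkappa^2},\\
&\Upsilon_k=4Lr^2\rho(4\mu\varepsilon_k/r)+2\varepsilon_kh_k(K^2+M^2)+2(\varepsilon_k\mu+K+M)D_k.
\end{aligned}$$
Choose $n_0$ and $z_{n_0}\in\Omega_{n_0}$ such that
$$\Upsilon_k\le R_0t_k\ \text{ for all }k\ge n_0,\qquad W(Jz_{n_0},x^{n_0})\le R_0. \tag{13}$$

**Step 1 (Iteration).** For $k=n_0,n_0+1,\dots$ compute $z_{k+1}$ by (8).

In the notation of [3], $z_{n_0+n}$ is $z^n$ and $\Upsilon_k$ is $\Upsilon(K,k)$.

**Theorem 4.1** ([3, Theorem 4.1])**.** *Let $X$ be smooth and uniformly convex, with $\dim X\ge2$. If* (1) *is solvable and* (**A1**)-(**A5**) *hold, then the algorithm is well defined, and each sequence it generates converges strongly to the minimal norm solution of* (1).

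By Theorem 3.1(i), it suffices to show that Step 0 can be carried out, that (**A5′**) holds, and that the iterates are bounded.

**Lemma 4.1.** *Condition* (**A5**) *implies* (**A5′**), *and* (13) *can be satisfied.*

**Proof.** Since $g(t)\le t/4$ on $[0,2]$,
$$g^\sharp(s)\ge\min\{s,1\},\quad\forall s\ge0. \tag{14}$$
As $D_k\to0$, for large $k$ this gives $\omega_k\le\alpha_kG_k^2$ and $|\alpha_{k+1}-\alpha_k|\le\alpha_k\bar G_k/K_1$. Hence $\omega_k+\omega_{k+1}+|\alpha_{k+1}-\alpha_k|=O(D_k)=o(t_k)$, which yields (**A5′**).

Next, $\mu\le r$, and $\rho(4t)\le\mathrm{const}\cdot\rho(t)$ for all $t>0$ by [12, Section 1.e]. Also $\varepsilon_kh_k=o(t_k)$. So $\Upsilon_k=o(t_k)$, and a suitable $n_0$ exists. The point $x^{n_0}$ is one admissible choice of $z_{n_0}$. □

For boundedness we use the inequality of Alber and Notik [5, Lemma 2.1] for the duality mapping of a uniformly convex space:
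$$\delta_X(\|x-u\|/K_0)\le2L\langle Jx-Ju,x-u\rangle\quad\text{if }\|x\|,\|u\|\le M. \tag{15}$$
For such points with $d=\|x-u\|>0$, it implies
$$d\le K_0\,g^\sharp\big(2LK_0\langle Jx-Ju,x-u\rangle/d\big). \tag{16}$$
To see this, apply (15) to $u+\lambda(x-u)$ and $u$, where $0<\lambda<1$. Strict monotonicity of $J$ gives $\delta_X(\lambda d/K_0)<2L\lambda\langle Jx-Ju,x-u\rangle$. Thus $g(\lambda d/K_0)$ is strictly less than the argument of $g^\sharp$ in (16). Now let $\lambda\to1$.

**Lemma 4.2.** *For every $k$, $\|x^{k+1}-x^k\|\le D_k$.*

**Proof.** It suffices to prove $\|u^k-u^{k+1}\|\le\bar G_k$ and $\|x^k-u^k\|\le G_k$. We may assume these distances are positive.

Test the inequalities defining $u^k$ and $u^{k+1}$ against each other and add. Monotonicity of $A$ gives
$$\alpha_k\langle Ju^k-Ju^{k+1},u^k-u^{k+1}\rangle\le|\alpha_{k+1}-\alpha_k|\,M\,\|u^k-u^{k+1}\|.$$
The first bound follows from (16).

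For the second, drop the index $k$ from $x^k,u^k,\zeta^k$ and the scalar parameters, and put $d=\|x-u\|$. By (**A3**) there are $\tilde u\in\Omega_k$, $\tilde\zeta\in A_k\tilde u$ and $\tilde x\in\Omega$ with
$$\|\tilde u-u\|\le\bar a\omega,\qquad\|\tilde\zeta-\zeta\|_*\le\bar c\tau,\qquad\|\tilde x-x\|\le\bar b\omega.$$
Let $p=\tilde\zeta+\alpha Jx-f^k$ and $q=\zeta+\alpha Ju-f$. Then $\langle p,x-\tilde u\rangle\le K_5h$ by (2) and (3), while $\langle q,u-\tilde x\rangle\le0$ by the definition of $u$. Hence
$$\langle p-q,x-u\rangle\le K_5h+(\bar a\|p\|_*+\bar b\|q\|_*)\omega\le K_5h+K_4\omega,$$
and therefore
$$\alpha\langle Jx-Ju,x-u\rangle\le(\bar c\tau+\delta)d+K_4\omega+K_5h.$$
Put $Q=\sqrt{(\omega+h)/\alpha}$. If $d\ge K_0Q$, the argument of $g^\sharp$ in (16) is at most $K_2(\tau+\delta)/\alpha+K_3Q$, so $d\le G_k$. If $d<K_0Q$, then $d\le2M\le K_0$ and (14) give $d\le K_0\min\{Q,1\}\le G_k$. □

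**Lemma 4.3.** *For all $k\ge n_0$, $W(Jz_k,x^k)\le R_0$ and $\|z_k\|\le K$.*

**Proof.** The first inequality implies the second, and it holds for $k=n_0$. Suppose it holds for $k$. By (2), (3) and $2\langle Jx^k,z_k-x^k\rangle\le\|z_k\|^2-\|x^k\|^2$,
$$-2\varepsilon_k\langle\chi_k-f^k,z_k-x^k\rangle\le t_k(\|z_k\|^2-\|x^k\|^2)+2\varepsilon_kh_k(K^2+M^2).$$
By (**A4**) and $t_k<1$,
$$\|w_k-Jz_k\|_*\le\varepsilon_k\mu,\qquad\|w_k\|_*\le K+\varepsilon_k\mu,\qquad\|z_k\|,\|w_k\|_*\le\varkappa\le r.$$
Insert these bounds into (10) with $v=x^k$, $v'=x^{k+1}$. Using (7) with $C=r$, Lemma 4.2 and (13), we obtain
$$W(Jz_{k+1},x^{k+1})\le(1-t_k)W(Jz_k,x^k)+\Upsilon_k\le R_0. \tag{17}$$
This completes the induction. □

**Proof of Theorem 4.1.** Lemma 4.1 shows that the algorithm is well defined and that (**A5′**) holds. By Lemma 4.3 the iterates are bounded, so Theorem 3.1(i) applies. □

**Remark 4.1.** Inequality (17) corresponds to the recursion from which [3] deduces convergence, so Lemma 3.1 shortens that route as well. That route, however, depends on (**A5**), which is strictly stronger than (**A5′**). For example, in a Hilbert space take $\alpha_k=(k+2)^{-1/3}$, $\varepsilon_k=(k+2)^{-2/3}$ and $\omega_k=o(1/k)$. Then (**A5′**) holds, since $\rho(t)\le t^2/2$. Condition (**A5**) fails, because $\bar G_k/t_k$ stays away from zero by (14).
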